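# A criterion for the transfer of uniform convergence rates between ergodic transformations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ and $S$ be invertible ergodic measure preserving transformations of the unit interval, and let $\varphi$ increase to infinity with $\varphi(t)/t^a$ nonincreasing for some $a<1$. We give a necessary and sufficient condition for every countable class of sets with mean discrepancy $O(1/\varphi(n))$ under $T$ to have the same property under $S$. We then find exactly the functions $\varphi$ for which these classes determine the entropy of a transformation, and those for which they determine its Kakutani class up to time reversal. Every iterated logarithm determines the entropy, but $\log^* n$ does not. The function $\exp((\log n)^b)$, $0<b<1$, determines the Kakutani class if and only if $b>1/2$.

*AMS subject classifications:* Primary 60F15; Secondary 37A20, 37A35.

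*Keywords and phrases:* Glivenko-Cantelli, Rates of convergence, Orbit equivalence, Entropy, Cutting and stacking.

## 1. Introduction and results

Let $\lambda$ be Lebesgue measure on $[0,1)$, and write $E$ for integration against $\lambda$. By a *transformation* we always mean an invertible, ergodic, $\lambda$-preserving map, and we discard null sets without comment. A transformation $T$ generates a stationary process $x,Tx,T^2x,\ldots$ with marginal $\lambda$. The discrepancy of a countable class $\mathcal C$ of Borel sets along this process is

$$\Delta_n(\mathcal C:T)(x)=\sup_{C\in\mathcal C}\left|\frac1n\sum_{i=0}^{n-1}I_C(T^ix)-\lambda(C)\right|,$$

and $\mathcal C$ is Glivenko-Cantelli for $T$ if the discrepancy tends to zero almost surely. The discrepancy of a countable, uniformly bounded family of Borel functions is defined in the same way.

Several theorems carry a uniform law from one process to another. Classes of finite VC dimension are Glivenko-Cantelli for all ergodic processes (Adams and Nobel [2]). So are countable classes on a standard space that are Glivenko-Cantelli for all i.i.d. processes (van Handel [16]). With the marginal held fixed, Nobel and Dembo [14] passed from independent to beta-mixing samples. Adams and Nobel [3] showed that one cannot pass from independent samples to the von Neumann-Kakutani adding machine, and in [4] they studied the mean ergodic theorem for a fixed class as the transformation varies.

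The example in [3] shows that the uniform laws of a process contain information that its marginal does not. We ask what this information is for processes generated by transformations, when the laws are required to hold at a prescribed speed. A related result concerns single functions: Kornfeld [13] proved that commuting transformations with the same coboundaries are equal or inverse to each other.

A *rate* is a nondecreasing unbounded function $\varphi$ on $[1,\infty)$, with $\varphi(1)=1$, such that $\varphi(t)/t^a$ is nonincreasing for some $a\in(0,1)$. Set $\varphi(0)=0$ and $\varphi(\infty)=\infty$. Call $\mathcal C$ a *$\varphi$-class* for $T$ if

$$\sup_{n\ge1}\ \varphi(n)\,E\Delta_n(\mathcal C:T)<\infty .$$

Let $d_T(x,y)=|i|$ if $y=T^ix$, and let $d_T(x,y)=\infty$ if $x$ and $y$ lie in different orbits.

**Theorem 1.1.** *For transformations $T,S$ and a rate $\varphi$, the following are equivalent.*

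(a) *Every countable class of sets that is a $\varphi$-class for $T$ is a $\varphi$-class for $S$.*

(b) *The same is true of countable, uniformly bounded families of functions.*

(c) *There are $K<\infty$ and a measurable $\rho\ge0$ with $\sup_t t\,\lambda(\rho>t)<\infty$ such that, for almost every $x$ and all $y$ in the $T$-orbit of $x$,*

$$\varphi(d_S(x,y))\le K\varphi(d_T(x,y))+\rho(x)+\rho(y).$$

Condition (c) places each $T$-orbit inside an $S$-orbit, with controlled distortion. By Dye's theorem [8], the orbits alone carry no isomorphism invariant. The next theorem says exactly when the control on distortion recovers two classical invariants.

Write $T_A$ for the first return map of $T$ to a set $A$. Two transformations are *Kakutani equivalent* if they have isomorphic first return maps to some sets of positive measure. For $j\ge0$, let $n_j$ be the least power of two with $\varphi(n_j)\ge 2^j$. Thus $n_j$ is the sample size at which the rate yields $j$ bits of accuracy.

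**Theorem 1.2.** *Let $\varphi$ be a rate.*

(a) *Suppose that*

$$\sum_{j}2^{-j}\,\frac{n_{j+L}}{n_j}<\infty\quad\text{for every }L\ge1. \tag{1}$$

*If $T$ and $S$ have the same $\varphi$-classes, then $T_A=S_A$ or $T_A=(S^{-1})_A$ for some set $A$ of positive measure. If (1) fails, then the adding machine has the same $\varphi$-classes as a transformation that is Kakutani equivalent neither to it nor to its inverse.*

(b) *Suppose that*

$$\sum_{j}2^{-j}\,\frac{\log n_{j+L}}{n_j}<\infty\quad\text{for every }L\ge1. \tag{2}$$

*If $T$ and $S$ have the same $\varphi$-classes, then they have the same entropy. If (2) fails, then there are transformations of entropies $\log 2$ and $0$ with the same $\varphi$-classes.*

(c) *There is a transformation that has the same $\varphi$-classes as the adding machine for all rates $\varphi$, but is isomorphic neither to it nor to its inverse.*

Each function in the table below agrees with a rate up to constant factors for large $n$. Here $\log^*n$ is the number of logarithms needed to bring $n$ below one.

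| $\varphi(n)$ | Kakutani class determined, up to time reversal | Entropy determined |
|---|---|---|
| $n^a$, $0<a<1$ | yes | yes |
| $\exp((\log n)^b)$, $1/2<b<1$ | yes | yes |
| $\exp((\log n)^b)$, $0<b\le 1/2$ | no | yes |
| $\log\log\cdots\log n$ | no | yes |
| $\log^* n$ | no | no |

In the second and third rows, $\log(n_{j+L}/n_j)$ has order $Lj^{1/b-1}$ for large fixed $L$. In the fourth row, $\log n_{j+L}\le n_j$ eventually. In the last row, $\log n_{j+L}\ge 2^{n_j}$ eventually when $L$ is large. The first row shows, in particular, that two transformations with the same root-$n$ classes share a first return map, after reversing time in one of them if necessary.

The closest earlier results on these invariants concern transformations with the same orbits, and impose moment conditions on $d_S(x,Tx)$ and $d_T(x,Sx)$. First moments force isomorphism up to time reversal (Belinskaya [5]), and sublinear moments do not (Carderi, Joseph, Le Maître and Tessera [6]). Logarithmic moments preserve entropy (Kerr and Li [12]). Correia [7] showed that slightly weaker moments do not preserve entropy, and that moments of every order below $1/2$ do not preserve the Kakutani class. Condition (c) of Theorem 1.1 constrains all pairs of points in an orbit, and its thresholds are much lower. The series (2) resembles Vershik's growth condition for the entropy of a filtration (see Heicklen [11]).

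For Theorem 1.1, we build classes from matchings of points that are close for $T$ and far apart for $S$. In the other direction, we decompose each function into pieces that cancel at the scales $n_j$. The positive half of Theorem 1.2(a) compares half-orbits, as does Katznelson's proof of Belinskaya's theorem (see the appendix of [6]). The positive half of (b) rests on an inequality from [12]. The examples in (a) and (b) restack the columns of the adding machine, in the spirit of Feldman [9] and Correia [7], and the second also uses the sorting idea of Vershik [17]. The example in (c) adapts a construction used in [6].

## 2. Proof of Theorem 1.1

Since $\varphi(st)\le s^a\varphi(t)$ for $s,t\ge1$, we have $n_0=1$ and

$$2^j\le\varphi(n_j)<2^{j+1},\qquad n_{j+1}\ge2n_j,\qquad \frac{n_i}{n_j}\le 2^{(i+1-j)/a}\quad(i\le j). \tag{3}$$

A *$T$-window* of length $n$ is a set $\{x,Tx,\dots,T^{n-1}x\}$. It *splits* a set if it contains some but not all of its points. We will use the mass transport identity

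$$\int\sum_yk(x,y)\,d\lambda(x)=\int\sum_yk(y,x)\,d\lambda(x), \tag{4}$$

where $k\ge0$ is measurable and $y$ runs over the orbit of $x$ under a given transformation.

It is convenient to work with the following form of (c).

(d) *There are $L\ge1$, $c_0<\infty$ and sets $G_0\subseteq G_1\subseteq\cdots$ with $\lambda(G_j^c)\le c_02^{-j}$ such that $d_S(x,y)\le n_{j+L}$ whenever $x,y\in G_j$ and $d_T(x,y)\le n_j$.*

*Proof that (c) and (d) are equivalent.* Given (c), take $G_j=\{\rho\le2^j\}$ and $2^L>2K+2$.

Given (d), let $J(x)=\min\{j:x\in G_j\}$. For distinct $x,y$ in one $T$-orbit, let $j$ be the least integer with $j\ge\max(J(x),J(y))$ and $n_j\ge d_T(x,y)$. Then $\varphi(d_S(x,y))\le2^{j+L+1}$. Either $j=\max(J(x),J(y))$, or $n_{j-1}<d_T(x,y)$ and hence $2^{j-1}\le\varphi(d_T(x,y))$. So (c) holds with $K=2^{L+2}$ and $\rho=2^{J+L+1}$. □

*Proof that (d) implies (b).* By (d), each $T$-orbit lies in an $S$-orbit. Let $\mathcal F$ be a $\varphi$-class for $T$. We may assume that $Ef=0$ and $|f|\le1$ for $f\in\mathcal F$. The functions $\sigma,v,u,w,g$ below depend on $f$.

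Let $Q_j(x)=\{x,\dots,T^{n_j-1}x\}\cap G_j$, and put $\sigma_j(x)=n_j^{-1}\sum_{y\in Q_j(x)}f(y)$. For some $c_1\ge c_0$,

$$E\sup_f|\sigma_j|\le E\Delta_{n_j}(\mathcal F:T)+\lambda(G_j^c)\le c_12^{-j}.$$

Let $v_{j,x}$ be the function equal to $\sigma_j(x)$ at the first point of $Q_j(x)$ and to zero elsewhere, with $v_{j,x}=0$ if $Q_j(x)$ is empty. Set $u_j(y)=\sum_xv_{j,x}(y)$. Then $u_0=fI_{G_0}$, and (4) gives $E\sup_f|u_j|\le c_12^{-j}$.

With $q=n_{j+1}/n_j$, define

$$w_{j,x}=\frac1q\sum_{r=0}^{q-1}v_{j,T^{rn_j}x}+\frac1{n_{j+1}}\,fI_{Q_{j+1}(x)\setminus G_j}-v_{j+1,x}.$$

This function is supported in $Q_{j+1}(x)$, and its values sum to zero. The quantity $M_j(x)=\sup_f\sum_y|w_{j,x}(y)|$ satisfies $EM_j\le3c_12^{-j}$. Summing over $x$ gives

$$g_j:=\sum_xw_{j,x}=u_j+fI_{G_{j+1}\setminus G_j}-u_{j+1}.$$

Therefore, for every $J\ge0$,

$$f=\sum_{j<J}g_j+u_J+fI_{G_J^c}. \tag{5}$$

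The sum of $w_{j,x}$ over an $S$-window of length $n$ is at most $M_j(x)$ in absolute value, and it vanishes unless the window splits $Q_{j+1}(x)$. By (d), that set has $d_S$-diameter at most $n_{j+1+L}$, so at most $2n_{j+1+L}$ such windows split it. It follows from (4) that

$$E\sup_f\left|\frac1n\sum_{i<n}g_j\circ S^i\right|\le\frac{2n_{j+1+L}}{n}\,EM_j.$$

For $n\ge n_L$, choose $J$ with $n_{J+L}\le n<n_{J+L+1}$. By (3) and (5),

$$E\Delta_n(\mathcal F:S)\le6c_1\sum_{j<J}2^{-j}\,2^{(j+2-J)/a}+2c_12^{-J}.$$

The right side is $O(2^{-J})$ because $a<1$. As $\varphi(n)\le2^{J+L+2}$, this proves (b). □

Clearly (b) implies (a). For the remaining implication we need a set with very regular visits. Such sets go back to Halász [10], and we include a construction.

**Lemma 2.1.** *For every transformation $T$ there is a set $B$ of measure $1/2$ such that, for each $k\ge1$ and each $T$-window $W$ of length at most $2^k$, the numbers $|W\cap B|$ and $|W\setminus B|$ differ by at most $2k+2$.*

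*Proof.* Choose sets $F_1\supseteq F_2\supseteq\cdots$ of positive measure such that the return times to $F_k$ are at least $2^k$. The visits to $F_k$ divide each orbit into intervals, which we call $k$-intervals. At step $k$, list the unpaired points of each $k$-interval in order, and pair the first with the second, the third with the fourth, and so on. At most one point of each $k$-interval is left, so almost every point is eventually paired. Let $B$ consist of the earlier members of the pairs. By (4), $\lambda(B)=1/2$.

A window of length at most $2^k$ meets at most two $k$-intervals, so it contains at most two points that are unpaired after step $k$. The pairs formed at one step span disjoint intervals, so the window splits at most $2k$ pairs from the first $k$ steps. □

In particular, $\{B\}$ is a $\varphi$-class for $T$, and every $T$-window of length $16$ meets both $B$ and $B^c$.

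*Proof that (a) implies (d).* Fix $j\ge0$ and $L\ge1$, and put $m=17n_j$. Call a pair $(x,y)$ *bad* if

$$x\in B,\qquad y\notin B,\qquad d_T(x,y)\le m,\qquad d_S(x,y)\ge n_{j+L}.$$

For $i=-m,\dots,m$ in turn, select all bad pairs $(x,T^ix)$ whose members are both unused. This produces a set $D_{j,L}\subseteq B$ and a measure preserving injection $V_{j,L}:D_{j,L}\to B^c$. Each pair $(x,V_{j,L}x)$ is bad, and every bad pair has a member in $D_{j,L}\cup V_{j,L}D_{j,L}$.

We claim that for some $L$,

$$\lambda(D_{j,L})\le2^{-j}\quad\text{for all }j. \tag{6}$$

Suppose not. For each $L$, choose $j$ violating (6), write $V=V_{j,L}$, and take $D\subseteq D_{j,L}$ of measure $\delta=2^{-j-L/2}$. Let $\mathcal C_L$ consist of the sets $(B\setminus P)\cup VP$, where $P=D\cap U$ and $U$ is a finite union of dyadic intervals, possibly empty. These sets have measure $1/2$, and their indicators are $I_B+g_P$ with $g_P=I_{VP}-I_P$.

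Each pair $\{x,Vx\}$ is split by at most $2\min(m,n)$ of the $T$-windows of length $n$. By (4), for all $n$,

$$\varphi(n)\,E\sup_P\left|\frac1n\sum_{i<n}g_P\circ T^i\right|\le2\delta\,\varphi(n)\min(1,m/n)\le2\delta\,\varphi(m)\le68\cdot2^{-L/2}.$$

These bounds are summable in $L$, so $\mathcal C=\bigcup_L\mathcal C_L$ is a $\varphi$-class for $T$.

Now let $W$ be an $S$-window of length $n=n_{j+L}$. It cannot contain both members of a bad pair, so the finite sets $W\cap D$ and $\{x\in D:Vx\in W\}$ are disjoint. Choose $U$ to contain the first and miss the second. The sum of $g_P$ over $W$ is then $-|W\cap D|$. Since $B\in\mathcal C$ as well, the discrepancy of $\mathcal C$ on $W$ is at least $|W\cap D|/(2n)$. Hence

$$\varphi(n)\,E\Delta_n(\mathcal C:S)\ge2^{j+L}\delta/2=2^{L/2-1}.$$

This is unbounded in $L$, which contradicts (a) and proves the claim.

Fix $L$ as in (6). Let $Z_j$ be the set of points within $d_T$-distance $16$ of $D_{j,L}\cup V_{j,L}D_{j,L}$, and let $G_j$ be the complement of $\bigcup_{i\ge j}Z_i$. Then $\lambda(G_j^c)\le132\cdot2^{-j}$.

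Suppose that $x,y\in G_j$ and $d_T(x,y)\le n_j$. If exactly one of them lies in $B$, then $d_S(x,y)<n_{j+L}$, because they do not form a bad pair. Otherwise, choose $z$ with $d_T(x,z)\le16$ and $I_B(z)\ne I_B(x)$. None of $x,y,z$ is matched, so $z$ forms a bad pair with neither $x$ nor $y$. Thus $d_S(x,y)<2n_{j+L}\le n_{j+L+1}$, and (d) holds. □

## 3. Proof of Theorem 1.2

### 3.1. Convergent series

Suppose that $T$ and $S$ have the same $\varphi$-classes. Apply (d) in both directions and intersect the resulting sets. We find that $T$ and $S$ have the same orbits, and that there are $L$, $c_0$ and increasing sets $G_j$ with $\lambda(G_j^c)\le c_02^{-j}$ such that, for $x,y\in G_j$,

$$\min\{d_T(x,y),d_S(x,y)\}\le n_j\ \Longrightarrow\ \max\{d_T(x,y),d_S(x,y)\}\le n_{j+L}. \tag{7}$$

*Proof of (a) when (1) holds.* Put $m_j=n_{j+2L+1}$. Call $T^tx$ a *$j$-grid point* of $x$ if $n_j$ divides $t$ and $|t|\le m_{j+1}$. The probability that some $j$-grid point lies outside $G_j$ is at most $c_02^{-j}(2m_{j+1}/n_j+1)$, which is summable by (1). So for almost every $x$ and all large $j$, every $j$-grid point lies in $G_j$.

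Fix such an $x$, and write the points of its orbit as $y=T^{t(y)}x=S^{s(y)}x$. Let $j$ be large, and suppose that $y,y'\in G_j$, $d_T(y,y')\le n_j$ and $|t(y)|\ge m_j$. Then

$$s(y)\,s(y')>0. \tag{8}$$

Indeed, if (8) failed, (7) would give $|s(y)|\le|s(y)-s(y')|\le n_{j+L}$. As $x,y\in G_{j+L}$, a second use of (7) would give $|t(y)|\le n_{j+2L}<m_j$.

By (8), $s$ has constant sign on the $j$-grid points with $m_j\le t\le m_{j+1}$. Successive ranges share the point $T^{m_{j+1}}x$, so this sign has one value $\sigma_+(x)$ for all large $j$. Fix a set $G=G_{j_0}$ of positive measure. By (8) again, $s(y)$ has sign $\sigma_+(x)$ for every $y\in G$ with $t(y)$ sufficiently large. In the same way, it has a constant sign $\sigma_-(x)$ for $y\in G$ with $-t(y)$ sufficiently large.

The orbit visits $G$ at infinitely many positive and infinitely many negative $S$-times, so $\sigma_-=-\sigma_+$. A change of base point changes $s$ and $t$ by constants. Hence $\sigma_+$ is invariant, and so it is almost surely constant. Replacing $S$ by $S^{-1}$ if necessary, assume that it is positive.

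Then there are $r$ and a set $A\subseteq G$ of positive measure such that, for $x\in A$, the numbers $s(y)$ and $t(y)$ have the same sign whenever $y\in G$ and $|t(y)|>r$. Shrink $A$ so that its $T$-return times exceed $r$. Now $T$ and $S$ put the points of $A$ in each orbit in the same order, which means that $T_A=S_A$. □

For (b) we use the following result of Kerr and Li [12, Lemmas 2.3 and 2.5]. *If $U$ and $V$ are aperiodic ergodic automorphisms of a standard probability space with the same orbits, and $Ux=V^{c(x)}x$ where $c$ has finite Shannon entropy, then $h(U)\le h(V)$.* The hypothesis on $c$ holds when $\log|c|$ is integrable, as one sees by comparing its law with the distribution proportional to $k^{-2}$ on $\mathbb Z\setminus\{0\}$.

*Proof of (b) when (2) holds.* Let $A_{-1}=\emptyset$. Obtain $A_j$ from $A_{j-1}$ by adding a measurable subset of $G_j$, maximal up to null sets, subject to the requirement that each added point be at $d_T$-distance more than $n_j$ from all other points of $A_j$. Such a subset exists by exhaustion. By maximality, almost every point of $G_j$ is within distance $n_j$ of $A_j$. Thus $A=\bigcup_jA_j$ has positive measure. Let $r(x)$ be the $T$-return time of $x\in A$.

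If $r(x)\le n_j$, then both $x$ and $T_Ax$ were added before step $j$. They therefore lie in $G_j$, and $d_S(x,T_Ax)\le n_{j+L}$.

If $r(x)>n_{j+2}\ge4n_j$, then the points $T^ix$ with $n_j<i\le2n_j$ are farther than $n_j$ from $A$, and so lie outside $G_j$. Different pairs $(x,i)$ give different points, whence

$$\lambda\{x\in A:r(x)>n_{j+2}\}\le c_02^{-j}/n_j.$$

Combining these two facts with (2),

$$\int_A\log d_S(x,T_Ax)\,d\lambda\le\log n_{L+2}+c_0\sum_{j\ge0}2^{-j}\,\frac{\log n_{j+L+3}}{n_j}<\infty.$$

Write $T_Ax=S_A^{c(x)}x$. Then $|c(x)|\le d_S(x,T_Ax)$, so $h(T_A)\le h(S_A)$. Abramov's formula $h(T_A)=h(T)/\lambda(A)$ [1] gives $h(T)\le h(S)$. The reverse inequality follows by symmetry. □

### 3.2. Restacking

The adding machine is built from the column $[0,1)$ by repeatedly cutting the column in half and stacking the right half on the left. The $k$th column consists of the $2^k$ dyadic intervals of length $2^{-k}$, and each level is translated to the one above it. Call a passage of an orbit from the bottom to the top of this column a *$2^k$-block*. The blocks form nested partitions of each orbit, and any two points of an orbit lie in a common block. The same structure is inherited by any $T$ that has the adding machine as a factor.

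Fix such a $T$, an integer $L\ge1$, and an infinite set $\mathcal J$ of nonnegative integers whose elements differ by at least $L$. We reorder the orbits in stages, indexed by $\mathcal J$ in increasing order. At stage $j$, the $n_j$-blocks inside each $n_{j+L}$-block are permuted by a measurable rule, and each keeps its current internal order. All earlier stages act inside $n_j$-blocks. Let $Z_j$ be the union of the $n_j$-blocks whose left or right neighbor changes at stage $j$.

**Lemma 3.1.** *The successor map $S$ of the limiting order is a transformation with the same orbits as $T$. If $\lambda(Z_j)=O(2^{-j})$, then $S$ and $T$ have the same $\varphi$-classes.*

*Proof.* After stage $j$, each $n_{j+L}$-block remains an interval and keeps its internal order. The first and last points of these blocks have measure $2/n_{j+L}\to0$. Hence $S$ is almost everywhere defined and bijective, with the same orbits as $T$. It is therefore measure preserving and ergodic.

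Let $G_i$ be the complement of the union of the sets $Z_j$ with $j\in\mathcal J$, $j\ge i$. Then $\lambda(G_i^c)=O(2^{-i})$. Let $x\in G_i$. The stages $j<i$ act inside $n_{i+L}$-blocks, so together they change any distance by at most $2n_{i+L}$.

If $d_T(x,y)\le n_i$, then at the start of each stage $j\ge i$ the points $x,y$ lie in the same or adjacent $n_j$-blocks. Since $x\notin Z_j$, that stage preserves their distance. Thus $d_S(x,y)\le3n_{i+L}\le n_{i+L+2}$.

If instead $d_S(x,y)\le n_i$, undo the stages $j\ge i$ one at a time, starting from a stage at which $x$ and $y$ share a block. At each step they lie in the same or adjacent $n_j$-blocks, so their distance is again preserved. Thus $d_T(x,y)\le n_{i+L+2}$. Condition (d) holds in both directions. □

### 3.3. Divergent series

*Proof of (b) when (2) fails.* Let $T$ be the product of the adding machine and the fair coin tossing shift, transported to $[0,1)$. It is ergodic and has entropy $\log2$. Each point carries a bit, its current toss. The *original word* of a block is the list of its bits in $T$-order.

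Fix $L$ for which the series diverges, and put $m_j=2^jn_j$ and $q_j=n_{j+L}/m_j$. Since $\sum_j(\log m_j)/m_j<\infty$, there is a set $\mathcal J$, contained in one residue class modulo $L$, on which $q_j\ge2$ and

$$\sum_{j\in\mathcal J}\frac{\log_2q_j}{m_j}=\infty. \tag{9}$$

At stage $j$ we will permute the $q_j$ blocks of length $m_j$ inside each $n_{j+L}$-block. Only the first and last $n_j$-blocks of an $m_j$-block can change neighbors. So $\lambda(Z_j)\le2^{1-j}$, and Lemma 3.1 applies.

We group the stages into finite consecutive batches. Let $N_0=1$, and let $N_i=n_{j+L}$ for the last stage $j$ of batch $i$. During batch $i$, define the *text* of a block to be the concatenation of the original words of its $N_{i-1}$-blocks, taken in their current order.

At stage $j$ of this batch, choose a set $K_j$ of $\log_2q_j$ residue classes modulo $m_j$ that are disjoint from the classes chosen earlier in the batch. If fewer remain, take all that remain. The *key* of an $m_j$-block is the list of bits of its text at the positions in $K_j$. Sort the $m_j$-blocks inside each $n_{j+L}$-block lexicographically by key, leaving ties in their present order. End the batch when every position has been chosen. By (9), this takes finitely many stages.

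There are at most $q_j$ possible keys at stage $j$, and hence at most $4^{q_j}$ sorted lists of $q_j$ keys. Later stages move $n_{j+L}$-blocks rigidly, so these lists remain sorted. At the end of batch $i$, every bit of the text belongs to a key. The number of possible texts of an $N_i$-block is therefore at most $2^{\eta_iN_i}$, where

$$\eta_i=\sum_{j\text{ in batch }i}\frac2{m_j}\longrightarrow0.$$

Let $\mathcal P_r$ be the finite partition that records the original word of the $N_r$-block of $x$ and the original position of $x$ in that block. By construction, the final internal order of an $N_{i-1}$-block is a function of its original word. So for $i>r$, the text of an $N_i$-block determines its $\mathcal P_r$-name in $S$-order.

The number of $(S,\mathcal P_r)$-names of length $n$ is thus at most $N_i\,2^{\eta_i(n+2N_i)}$. It follows that $h(S,\mathcal P_r)\le\eta_i\log2$ for all $i>r$, and so $h(S,\mathcal P_r)=0$. The partitions $\mathcal P_r$ increase to the full $\sigma$-field, and therefore $h(S)=0$. □

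For words $u,v$, let $\operatorname{lcs}(u,v)$ be the length of a longest common subsequence. We use the following property of zero entropy loosely Bernoulli systems ([9, 15]; see also [7, Section 2.4]). *If $S$ is Kakutani equivalent to the adding machine, then for every finite partition, every $\epsilon>0$ and all large $n$, there is a set of measure at least $1-\epsilon$ on which any two names of length $n$ have $\operatorname{lcs}\ge(1-\epsilon)n$.* The adding machine is isomorphic to its inverse, so it suffices to construct an $S$ without this property.

*Proof of (a) when (1) fails.* Let $T$ be the adding machine. Fix $L$ for which the series diverges, and put $q_j=n_{j+L}/n_j$. Indices with $q_j<2^{(j+1)/2}$ contribute a finite amount to the series. Choose $\mathcal J$, within one residue class modulo $L$, so that $q_j\ge2^{(j+1)/2}$ on $\mathcal J$ and $\sum_{j\in\mathcal J}2^{-j}q_j=\infty$. Define

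$$\ell_j=n_{j+L}/2,\qquad p_j=\max(n_{j+L},2^jn_j),\qquad\epsilon_j=\ell_j/p_j=\tfrac12\min(1,2^{-j}q_j).$$

Then $\sum_{j\in\mathcal J}\epsilon_j=\infty$. For $j<j'$ in $\mathcal J$ we have $n_{j'+L}\ge2n_{j+L}$ and $n_{j'+L}\ge q_{j'}q_jn_j\ge2^{j+1}n_j$. Hence

$$p_j\le\ell_{j'}. \tag{10}$$

At stage $j$, each $p_j$-block will either be left alone or be *swapped*, meaning that its first two $\ell_j$-blocks are exchanged. A swap changes the neighbors of at most six $n_j$-blocks. So $\lambda(Z_j)\le6n_j/p_j\le6\cdot2^{-j}$, and Lemma 3.1 applies.

*The swaps.* For $i\ge1$, put $\delta_i=2^{-i-7}$ and $k_{i-1}=2^{6/\delta_i}$. Divide the stages into consecutive batches, where batch $i$ consists of $k_i$ finite groups, each satisfying $\prod_{j}(1-\epsilon_j)\le\delta_i$. Let $N_0=1$, let $N_i=p_j$ for the last stage $j$ of batch $i$, and put $R_i=N_i/N_{i-1}$. By (10), $R_i\ge2^{k_i}$.

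Every $N_i$-block will have a *type* $t\in\{1,\dots,k_i\}$. During batch $i$, a block of type $t$ undergoes all swaps at the stages of group $t$, and no others. This puts its $R_i$ sub-blocks of length $N_{i-1}$ in an order $\pi_{i,t}$.

Let $t\ne t'$, and let $X$ be a set of sub-blocks on which $\pi_{i,t}$ and $\pi_{i,t'}$ agree. For $j$ in group $t$, the first two $\ell_j$-blocks of any $p_j$-block appear in opposite orders, so $X$ misses one of them. Induction over the stages of the group, using (10), gives

$$|X|\le R_i\prod_{j\text{ in group }t}(1-\epsilon_j)\le\delta_iR_i. \tag{11}$$

*The types.* An $N_{i-1}$-block in original position $r$ of its $N_i$-block receives type $\tau_i(r)$. Choose $\tau_i(1),\dots,\tau_i(R_i)$ independently and uniformly from $\{1,\dots,k_{i-1}\}$, and let $Y_{i,t}$ be the list of these types in the order $\pi_{i,t}$.

For $t\ne t'$ there are at most $4^{R_i}$ order preserving partial matchings between the positions of $Y_{i,t}$ and those of $Y_{i,t'}$. Consider one with $m\ge\delta_iR_i$ pairs, none of which matches a sub-block with itself. The pairs form a graph on the sub-blocks whose components are paths or cycles of length at least two. The probability that all matched types agree is therefore at most $k_{i-1}^{-m/2}\le2^{-3R_i}$. Together with (11), this shows that

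$$\operatorname{lcs}(Y_{i,t},Y_{i,t'})\le2\delta_iR_i\quad\text{for all }t\ne t', \tag{12}$$

except with probability at most $k_i^22^{-R_i}<1/2$.

The sum of the squared frequencies of the values of $\tau_i$ has mean at most $1/k_{i-1}+1/R_i$. Fix $\tau_i$ so that (12) holds and this sum is at most twice that bound. Then

$$\theta_i:=\max_t\lambda\{x:\text{the }N_i\text{-block of }x\text{ has type }t\}\longrightarrow0.$$

This completes the definition of $S$.

*The names.* Partition the points according to their types as $N_0$-blocks. The $S$-name of an $N_i$-block depends only on its type $t$. Call this name $W_{i,t}$. We claim that for $t\ne t'$, and for contiguous subwords $u$ of $W_{i,t}$ and $v$ of $W_{i,t'}$,

$$\operatorname{lcs}(u,v)\le\alpha_i(|u|+|v|)+\beta_iN_i, \tag{13}$$

where $\alpha_0=\beta_0=0$, $\beta_i=5\delta_i$ and $\alpha_i=\alpha_{i-1}+\beta_{i-1}$.

The case $i=0$ is clear. For $i\ge1$, divide a common subsequence into pieces according to the pair of $N_{i-1}$-blocks containing the matched letters. The pieces span disjoint subwords of $u$ and of $v$, and there are at most $(|u|+|v|)/N_{i-1}+4$ of them. By induction, those joining blocks of different types contribute at most

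$$\alpha_i(|u|+|v|)+4\beta_{i-1}N_{i-1}.$$

Among the pieces joining blocks of equal type, take a maximal family in which no two share a block on either side. By (12), it has at most $2\delta_iR_i$ members. Every piece joining equal types uses one of their blocks, so these pieces contribute at most $4\delta_iN_i$. As $4\beta_{i-1}\le\delta_iR_i$, the claim follows.

The name of length $N_i$ of a point $x$ lies within the $N_i$-blocks of $x$ and $S^{N_i}x$. Suppose that the two types so attached to $x$ are both different from the two attached to $y$. A common subsequence of their names has at most three pieces, and (13) bounds its length by $(2\alpha_i+3\beta_i)N_i<N_i/2$. For fixed $x$, this applies to all $y$ outside a set of measure at most $4\theta_i$. Thus $S$ lacks the property stated before the proof. □

### 3.4. Isomorphism

*Proof of (c).* Let $T$ be the adding machine, and let $A_i=[i/3,(i+1)/3)$ for $i=0,1,2$. The points of a $2^k$-block form an arithmetic progression of step $2^{-k}$, so their numbers in the three sets differ by at most one. For $k=1,2,\dots$, use a fixed measurable rule to form as many triples as possible from the unused points of each $2^k$-block, with one point from each $A_i$. At most two points of the block remain unused.

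Almost every $x$ therefore belongs to a triple. Let $p(x)$ be the member of that triple in $A_0$, and let $r(x)=d_T(x,p(x))$. Then $\lambda(r\ge2^k)\le2^{1-k}$.

Let $S$ move through each triple in the order $A_0,A_1,A_2$, and send its last point $x$ to $T_{A_0}p(x)$. Then $S$ is a transformation with the same orbits as $T$, and $S^3=T_{A_0}$ on $A_0$. Since $A_0\supseteq[0,1/4)$, the $T$-return times to $A_0$ are at most four. So $d_S\le3d_T$ and $d_T\le\frac43d_S$ on $A_0$. As $d_S(x,p(x))\le2$, it follows that for distinct $x,y$ in one orbit,

$$d_S(x,y)\le7\big(d_T(x,y)+r(x)+r(y)\big),$$

and the same holds with $S$ and $T$ exchanged.

For any rate, $\varphi(t)/t$ is nonincreasing and at most one. Hence condition (c) of Theorem 1.1 holds in both directions, with $K=7$ and $\rho=7r$. Finally, $S^3$ leaves $A_0$ invariant, whereas $T^3$ and $T^{-3}$ are ergodic. □
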